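# On Instruments That Move Confounding Bias Without Enlarging It

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear models, adjusting for an instrumental variable multiplies confounding bias by a factor $K>1$. A straight bias curve, however, looks the same whether it is stretched vertically or squeezed horizontally. We ask which of the two an instrument does. We consider a continuous treatment $X=cZ+V$ and an outcome into which a non-linear confounding term enters additively, and we measure bias by the largest error in the estimated effect over all pairs of doses. The findings are these:

1. When $Z$ and $V$ are normal, the adjusted bias at standardized dose $x$ is an average of the crude biases at doses around $Kx$. Adjustment never increases the largest error, and it multiplies the largest error in slope by at most $K$.

2. Under regularity conditions on the density of $V$ and the tails of $Z$, the largest error never increases, whatever the instrument's strength and the bounded confounding term, if and only if $Z$ is normal and the reciprocal density of $V$ is the Laplace transform of a non-negative measure. Normal, logistic and extreme-value $V$ qualify.

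3. When $Z$ is normal and $V$ is the sum of normal noise and a confounder with a positive continuous density, the worst-case amplification is $1$ if the confounder is normal and infinite otherwise.

## 1 INTRODUCTION

An investigator who cannot measure every confounder must decide which of the measured covariates to adjust for. Instrumental variables are known to be a poor choice. Bhattacharya and Vogt (2007) and Wooldridge (2016) found that they increase whatever confounding bias remains in a linear model. Pearl (2010) derived the increase as a factor

$$K=\frac{1}{1-c^2},$$

where $c$ is the correlation between instrument and treatment. He also gave a non-linear model in which the bias within a stratum of the instrument may be smaller than the crude bias, or present when the crude bias is absent.

Later work has examined the size of the effect by simulation (Myers et al., 2011) and its interplay with offsetting biases in linear models (Middleton et al., 2016; Steiner and Kim, 2016). The closest non-parametric result is that of Ding, VanderWeele and Robins (2017). They prove amplification for a binary treatment under monotonicity assumptions, and leave conditions for its absence to future work.

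These analyses treat bias as a single number, or examine it one dose at a time. With a continuous treatment the bias is a curve $b(x)$, and the linear formula has two readings. Adjustment may turn $b(x)$ into $Kb(x)$, making every error larger. Or it may turn $b(x)$ into $b(Kx)$, bringing to moderate doses the errors that were already present at extreme ones. The readings agree for a straight line. For a bounded curve they do not, since only the first increases its range.

We show that the second reading is correct, up to a smoothing, when the treatment equation is Gaussian (Section 2), and explain why (Section 3). We then ask how far this extends. Section 4 computes the worst-case amplification for a normal instrument and a general treatment disturbance. Section 5 returns to Pearl's treatment equation and lets the confounder be non-normal. Section 6 shows that, among instruments with regular tails, only the normal one can avoid enlarging bias at every strength. No monotonicity of the confounding is assumed. Except at the end of Section 3, the confounding term enters the outcome additively.

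## 2 ANALYSIS

Consider the model of Fig. 1,

$$X=cZ+V,\qquad Y=f(X)+W, \tag{1}$$

where $c\ne0$, $E|W|<\infty$, and the instrument $Z$ is independent of $(V,W)$. The dependence between $V$ and $W$ is the source of confounding and is unrestricted. Throughout, $V$ has a density $g$ that is positive, bounded and locally Lipschitz on $\mathbb R$. The density of $X$ is then $p(x)=E\,g(x-cZ)$.

```
          V <- - - -> W
          |           |
          v           v
Z ------> X --------> Y
```

Figure 1: An instrument $Z$ and two dependent, unobserved disturbances.

Let $m(v)=E(W\mid V=v)$, the control function of Newey, Powell and Vella (1999). The crude, stratum-specific and adjusted regressions depart from $f$ by three curves:

$$b_0(x)=E(Y\mid x)-f(x)=\frac{E[m(x-cZ)\,g(x-cZ)]}{p(x)}, \tag{2}$$

$$b_z(x)=E(Y\mid x,z)-f(x)=m(x-cz), \tag{3}$$

$$b_A(x)=\int E(Y\mid x,z)\,P(dz)-f(x)=E\,m(x-cZ). \tag{4}$$

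The right-hand sides fix our versions of the conditional expectations. The causal effect of moving from dose $x$ to dose $x'$ is $f(x')-f(x)$, so a method with curve $b$ misses it by $b(x')-b(x)$. Its largest error is

$$\operatorname{osc}b=\sup_x b(x)-\inf_x b(x).$$

The biases $B_0$ and $B_z$ of Pearl (2010) are the slopes $b_0'$ and $b_z'$.

Since $b_0$ averages the values of $m$ and $b_z$ runs through all of them, we always have $\operatorname{osc}b_0\le\operatorname{osc}b_z$. In this sense, conditioning on one stratum can only do harm. Averaging over the strata can reverse the inequality.

**Theorem 1.** *Let $Z\sim N(0,1)$ and $V\sim N(0,1-c^2)$ with $0<|c|<1$, and let $N$ be standard normal. Whenever (4) converges absolutely,*

$$b_A(x)=E\,b_0\big(Kx+(K-1)N\big). \tag{5}$$

*Consequently,*

$$\operatorname{osc}b_A\le\operatorname{osc}b_0,\qquad \sup|b_A'|\le K\sup|b_0'|. \tag{6}$$

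*Proof.* Given $X=\xi$, the law of $V$ is normal with mean $\xi/K$ and variance $c^2(1-c^2)$, and $b_0(\xi)$ is the mean of $m$ under this law. Now let $\xi=Kx+(K-1)N$ be random, so that $\xi/K=x+c^2N$. The resulting mixture is normal with mean $x$ and variance

$$c^4+c^2(1-c^2)=c^2 .$$

This is the law of $x-cZ$. Integrating $m$ against it gives (5), by Fubini's theorem. The first inequality in (6) holds because $b_A(x)$ is an average of values of $b_0$. The second follows by differentiating (5) when $b_0'$ is bounded. ∎

For linear $m$, Eq. (5) gives $b_A'=Kb_0'$, which is Pearl's formula. In the Gaussian case, therefore, no additive confounding term has its largest slope amplified more than a linear one does.

## 3 INTUITION

The units observed at dose $x$ owe part of that dose to $Z$, so their $V$ is centered at $x/K$. Adjustment reweights them until $Z$ has its population distribution. The whole dose must then be attributed to $V$, which becomes centered at $x$. But the population already contains a group whose $V$ is centered at $x$, namely the units observed at dose $Kx$. The reweighted group resembles those units and inherits their bias.

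Take $c^2=1/2$, so that $K=2$, and let $W$ be the indicator of $V>0$. With $\Phi$ the standard normal distribution function,

$$b_0(x)=\Phi(x),\qquad b_A(x)=\Phi(\sqrt2\,x).$$

An investigator who compares doses near zero sees amplification. Yet the two curves take exactly the same values, and only the doses at which they take them have changed.

If the crude bias oscillates, the averaging in (5) can remove most of it. A suitable multiple of $m(v)=\sin(K\omega v)$ gives

$$b_0(x)=\sin\omega x,\qquad b_A(x)=e^{-\omega^2(K-1)^2/2}\sin K\omega x .$$

The proof of Theorem 1 compares two laws of $V$, so it also applies to non-additive outcomes. Suppose $Z$ is independent of $V$ and the potential outcomes $Y_x$ jointly. Replacing $m(v)$ by $E(Y_x\mid V=v)$ gives, under the same integrability condition,

$$\int E(Y\mid x,z)\,P(dz)=E\Big[\,E(Y_x\mid X=\xi)\big|_{\xi=Kx+(K-1)N}\Big]. \tag{7}$$

Thus the adjustment formula estimates the response to dose $x$ among units that would naturally take a dose around $Kx$.

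In Pearl's non-linear example, $Y=f(X)+U\gamma(X)$ plus noise, $E(Y_x\mid X=\xi)$ is linear in $\xi$. By (7), the adjusted bias is exactly $K$ times the crude bias. The reductions and new biases that he found within strata cancel on averaging.

Other interactions do create bias that survives averaging. Let

$$Y=X(K^2V^2-K)-(X^2-1)KV .$$

Then $E(Y_x)=0$ and $E(Y_x\mid X=\xi)=x(\xi^2-1)-(x^2-1)\xi$. This vanishes at $\xi=x$, so the crude regression is correct at every dose, whereas (7) equals $K(K-1)(x^3+x)$. Additivity therefore cannot be dropped from (6), and we retain it from here on.

## 4 THE LINE BETWEEN MOVING AND ENLARGING BIAS

We now let $V$ be non-normal. For a given treatment equation, define the *worst-case amplification* $\Lambda$ as the least constant such that

$$\operatorname{osc}b_A\le\Lambda\operatorname{osc}b_0\quad\text{for every bounded continuous }m,$$

with $\Lambda=\infty$ if there is none. Every such $m$ arises in (1), by taking $W=m(V)$. If $m$ increases from $0$ to $1$, then $\operatorname{osc}b_A=1\ge\operatorname{osc}b_0$. Hence $\Lambda\ge1$ always.

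For a normal instrument, $\Lambda$ depends on whether

$$\frac1{g(v)}=\int e^{tv}\,\nu(dt)\qquad\text{for all real }v, \tag{8}$$

where $\nu$ is a locally finite signed measure and the integral converges absolutely. Such a $\nu$ is unique, by the uniqueness theorem for Laplace transforms. When it exists, let $Q_x$ be the image of the measure

$$p(x+c^2t)\,e^{tx+c^2t^2/2}\,\nu(dt) \tag{9}$$

under the map $t\mapsto x+c^2t$. We write $\|\cdot\|$ for the total variation norm, $C_c$ for the continuous functions of compact support, and $C_0$ for the continuous functions vanishing at infinity.

**Theorem 2.** *Let $Z\sim N(0,1)$.*

*(a) If (8) holds and every $\|Q_x\|$ is finite, then for all bounded continuous $m$,*

$$b_A(x)=\int b_0(\xi)\,Q_x(d\xi),\qquad\text{and}\qquad \Lambda=\tfrac12\sup_{x,x'}\|Q_x-Q_{x'}\|. \tag{10}$$

*In every other case $\Lambda=\infty$.*

*(b) $\Lambda=1$ if and only if (8) holds with $\nu\ge0$. Each $Q_x$ is then a probability measure.*

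The condition in (b) does not involve $c$.[1] We need two lemmas, the first of which holds for any law of $Z$.

**Lemma 1.** *$\Lambda=1$ if and only if $\inf b_0\le b_A(x)\le\sup b_0$ for all $x$ and all bounded continuous $m$.*

*Proof.* Sufficiency is immediate. If the inequalities fail, we may change the sign of $m$ and add a constant so that $b_0\ge0$ everywhere and $b_A(x_0)<0$ for some $x_0$.

Let $M=\sup|m|$. Choose a continuous $m_n$ with $m\le m_n\le M$ that equals $m$ on $(-\infty,n]$ and $M$ on $[n+1,\infty)$. Its crude curve lies in $[0,M]$. Its adjusted curve tends to $M$ as $x\to\infty$ and, for large $n$, is negative at $x_0$. Hence $\Lambda>1$. ∎

**Lemma 2.** *Let $X$ be the sum of a variable $V$ with a positive continuous density $g$ and an independent $N(0,c^2)$ variable with density $\phi$. Put $p=g*\phi$ and $\kappa(\xi,v)=\phi(\xi-v)/p(\xi)$, so that $g(v)\kappa(\xi,v)$ is the density of $V$ given $X=\xi$. Then $E(V^2\mid X=\xi)=O(1+\xi^2)$, and*

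$$\partial_\xi\kappa(\xi,v)=\kappa(\xi,v)\,\frac{v-E(V\mid X=\xi)}{c^2}. \tag{11}$$

*Both $\kappa$ and $\partial_\xi\kappa$ decay faster than any exponential as $|\xi|\to\infty$, uniformly for $v$ in bounded subsets of $\mathbb C$.*

*Proof.* Write

$$\kappa(\xi,v)=\frac{e^{(\xi v-v^2/2)/c^2}}{L(\xi)},\qquad L(\xi)=\int e^{(\xi u-u^2/2)/c^2}g(u)\,du .$$

Differentiation gives (11). Since $g$ has mass arbitrarily far out on both sides, for every $R>0$ there is $C_R>0$ with $L(\xi)\ge C_Re^{R|\xi|}$. This gives the decay of $\kappa$. By Jensen's inequality,

$$\frac{E[(V-\xi)^2\mid X=\xi]}{2c^2}\le\log E\big[e^{(V-\xi)^2/2c^2}\mid X=\xi\big]=\log\frac{\phi(0)}{p(\xi)}=\frac{\xi^2}{2c^2}-\log L(\xi).$$

This gives the moment bound and, with (11), the decay of $\partial_\xi\kappa$. ∎

In particular, $m\in C_c$ implies $b_0\in C_0$.

*Proof of Theorem 2.* Suppose first that (8) holds. Completing the square gives

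$$e^{tv}\phi(x-v)=e^{tx+c^2t^2/2}\,\phi(x+c^2t-v). \tag{12}$$

Multiplying by $g(v)$ and integrating against $\nu$, we obtain

$$\phi(x-v)=\int g(v)\,\kappa(\xi,v)\,Q_x(d\xi). \tag{13}$$

If $\nu\ge0$ or $\|Q_x\|<\infty$, we may integrate (13) over $v$ and find $Q_x(\mathbb R)=1$. Integrating it against $m(v)$ gives the first formula in (10). When $\nu\ge0$, this shows that $Q_x$ is a probability measure and that $\Lambda=1$.

Next let all $\|Q_x\|$ be finite. Since $Q_x-Q_{x'}$ has total mass zero,

$$|b_A(x)-b_A(x')|\le\tfrac12\|Q_x-Q_{x'}\|\operatorname{osc}b_0 .$$

To see that this is sharp, note that the crude curves of the functions $m\in C_c$ are dense in $C_0$. Indeed, a finite signed measure $\lambda$ that annihilates them satisfies $\int\kappa(\xi,v)\lambda(d\xi)=0$ for all $v$. The Laplace transform of $\lambda(d\xi)/L(\xi)$ then vanishes, and so $\lambda=0$. We can therefore choose $m$ with $\sup|b_0|\le1$ and with $\int b_0\,d(Q_x-Q_{x'})$ arbitrarily close to $\|Q_x-Q_{x'}\|$. As $\operatorname{osc}b_0\le2$, the second formula in (10) follows.

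Conversely, suppose $\Lambda<\infty$, and fix $x$. For $m\in C_c$ the curve $b_A$ vanishes at infinity, so

$$|b_A(x)|\le C\sup|b_0|$$

with $C=2\Lambda$. If $\Lambda=1$, Lemma 1 allows $C=1$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda_x$ with $\|\lambda_x\|\le C$ such that $b_A(x)=\int b_0\,d\lambda_x$ for all $m\in C_c$. Hence (13) holds with $\lambda_x$ in place of $Q_x$. It holds for every $v$, since both sides are continuous by Lemma 2.

Dividing by $g(v)\phi(x-v)$ gives

$$\frac1{g(v)}=\int e^{(\xi-x)v/c^2}\;\frac{e^{(x^2-\xi^2)/2c^2}}{p(\xi)}\,\lambda_x(d\xi),$$

and the integral converges absolutely by Lemma 2. This is a representation of the form (8). By uniqueness, $\lambda_x=Q_x$, so $\|Q_x\|\le C$. This completes (a).

If $\Lambda=1$, then $\|Q_x\|\le1=Q_x(\mathbb R)$. This forces $Q_x\ge0$ and hence $\nu\ge0$, which completes (b). ∎

The condition is easy to check in common cases.

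| Law of $V$ | $1/g(v)$, up to a constant | $\Lambda$ |
|---|---|---|
| normal | $e^{v^2/2}=E\,e^{Nv}$ | $1$ |
| logistic | $e^{-v}+2+e^{v}$ | $1$ |
| extreme value | $\sum_{n\ge0}e^{(1-n)v}/n!$ | $1$ |
| a peaked variant of the logistic | $e^{-v}-1+e^{v}$ | in $(1,3]$ |
| Laplace | $e^{\lvert v\rvert}$ | $\infty$ |
| Cauchy | $1+v^2$ | $\infty$ |

In the fourth row, the negative part of $Q_x$ has mass $p(x)/g(0)\le1$, so $\|Q_x\|\le3$. The last two rows hold because a function of the form (8) extends to an entire function that is bounded on the imaginary axis. In the logistic case, the adjusted bias at $x$ is an average of the crude biases at just three doses, $x$ and $x\pm c^2$.

Relabeling the doses does not change $\Lambda$. The first three rows therefore also cover $X=T(cZ+V)$ for strictly increasing $T$. With a normal instrument, these are the probit, proportional odds and proportional hazards transformation models for a continuous treatment.

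---
[1] Functions of the form (8) with $\nu\ge0$ are the exponentially convex functions of Bernstein (1929) and Widder (1934). Passing from an inequality for all test functions to an averaging kernel follows the pattern of Blackwell (1953). The Jensen bound in Lemma 2 is familiar from empirical Bayes theory; see Jiang and Zhang (2009).

## 5 THE FRAGILITY OF THE NORMAL CONFOUNDER

So far the outcome could depend on all of $V$. In Pearl's treatment equation, $V$ consists of a confounder and a noise term that reaches the outcome only through the treatment. Absorbing the confounder's coefficient into $U$, we write

$$X=cZ+U+\epsilon,\qquad Y=f(X)+h(U)+\epsilon', \tag{14}$$

with $Z,U,\epsilon,\epsilon'$ independent and $E\epsilon'=0$. Only control functions of the form $m(v)=E(h(U)\mid V=v)$ can now occur. Even within this smaller class, a departure from normality destroys both bounds in (6).

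**Theorem 3.** *In (14), let $Z\sim N(0,1)$ and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and let $U$ have a positive continuous density on $\mathbb R$.*

*(a) If $U$ is normal, (6) holds for every bounded measurable $h$, with $K=\operatorname{Var}X/\operatorname{Var}(U+\epsilon)$.*

*(b) If $U$ is not normal, then for every $\delta>0$ there is $h\in C_c$ with*

$$\operatorname{osc}b_0\le\delta,\qquad\operatorname{osc}b_A\ge1/\delta .$$

*For every dose $x_0$ there is also $h\in C_c$ with $\sup|b_0'|\le\delta$ and $|b_A'(x_0)|\ge1/\delta$.*

*Proof.* Part (a) is Theorem 1 after centering and rescaling.

For (b), let $r$ and $\psi$ be the densities of $U$ and $\epsilon$, so that $g=\psi*r$ and $mg=\psi*(hr)$. Both $V$ and $X$ equal $U$ plus independent normal noise. Lemma 2, with $U$ in the role of $V$, shows that for $h\in C_c$ the functions $m$, $b_0$, $b_0'$ and $E(h(U)^2\mid X=\xi)$ decay faster than any exponential. In particular $b_A$ vanishes at infinity, so $\operatorname{osc}b_A\ge|b_A(x_0)|$.

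Since $h$ can be rescaled, it suffices to prove the following. If, for $j=0$ or for $j=1$, there is a constant $C$ with

$$|b_A^{(j)}(x_0)|\le C\sup|b_0^{(j)}|\qquad\text{for all }h\in C_c, \tag{15}$$

then $U$ is normal.

Assume (15). As in Section 4, there is a finite signed measure $\lambda$ with $b_A^{(j)}(x_0)=\int b_0^{(j)}d\lambda$ for all $h\in C_c$. With $\phi$ the density of $cZ$ and $\kappa(\xi,v)=\phi(\xi-v)/p(\xi)$, put

$$F(v)=\int\partial_\xi^j\kappa(\xi,v)\,\lambda(d\xi),\qquad D(v)=\frac{\phi^{(j)}(x_0-v)}{g(v)}-F(v).$$

By Lemma 2, $F$ is entire. The identity satisfied by $\lambda$ becomes

$$\iint h(u)\,r(u)\,\psi(v-u)\,D(v)\,dv\,du=0 . \tag{16}$$

The integrals here converge absolutely. The first term of $D$ contributes at most $\sup|h|\int|\phi^{(j)}|$. For the second, (11) and the Cauchy–Schwarz inequality give

$$\iint|h(u)|\,r(u)\,\psi(v-u)\,|\partial_\xi^j\kappa(\xi,v)|\,dv\,du\le c^{-2j}\,E(h(U)^2\mid X=\xi)^{1/2}\operatorname{Var}(V\mid X=\xi)^{j/2},$$

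and the right side is bounded in $\xi$ by Lemma 2.

Because $h$ is arbitrary and $r>0$, the integral $\int\psi(v-u)D(v)\,dv$ converges absolutely and vanishes for almost every $u$. Up to a positive factor, it is the Laplace transform of $e^{-v^2/2\sigma^2}D(v)$ at $u/\sigma^2$. Hence $D=0$, that is,

$$g(v)F(v)=\phi^{(j)}(x_0-v). \tag{17}$$

Now $g=\psi*r$ extends to an entire function with $|g(v)|\le\psi(0)e^{|v|^2/2\sigma^2}$, so (17) holds throughout $\mathbb C$. Its right side has no zero except possibly $x_0$, where $g$ is positive. Thus $g$ has no complex zeros.

By Hadamard's factorization theorem, a zero-free entire function of this growth is the exponential of a polynomial of degree at most two.[2] So $V$ is normal. The characteristic function of $U$ is then a quotient of two normal ones, and $U$ is normal. ∎

The theorem concerns the worst case. The functions $h$ in part (b) have large amplitude, and their effects almost cancel in the crude regression. What it rules out is any fixed multiple of the crude bias serving as a bound on the adjusted bias.

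---
[2] This use of Hadamard's theorem goes back to Cramér (1936).

## 6 THE NECESSITY OF A NORMAL INSTRUMENT

Finally, we let the instrument be non-normal. Say that $Z$ has *regular tails* if there are $d,R>0$ such that

$$P(Z\in A+d)\le P(Z\in A)\quad\text{for Borel }A\subset[R,\infty),$$

and the same holds for $-Z$. This covers all bounded variables, all densities that are eventually monotone in each tail, and all integer-valued variables whose probabilities are eventually monotone in each tail.

**Theorem 4.** *In model (1), let $Z$ be non-constant with regular tails. The following are equivalent:*

*(i) $\Lambda=1$ for every $c\ne0$;*

*(ii) $\Lambda=1$ along some sequence of non-zero strengths $c_n\to0$;*

*(iii) $Z$ is normal and (8) holds with $\nu\ge0$.*

*Proof.* By Theorem 2, we need only show that (ii) makes $Z$ normal. Let $\mu$ be the law of $-Z$. We will show that small exponential tilts of $\mu$ are translates of $\mu$.[3]

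*Step 1: invariance under tilting.* Let $\mathcal D$ be the cone of functions $k\in C_c$ such that

$$\int k(t+u)\,\mu(du)\ge0\qquad\text{for all }t .$$

Suppose $\Lambda=1$ at strength $c$. Given $k\in\mathcal D$ and a real $a$, take $m(v)=k((v-a)/c)/g(v)$. By (2), $b_0\ge0$, so Lemma 1 gives $b_A\ge0$. By (4), evaluated at $x=a+ct$, this says that $k(u)/g(a+cu)$ belongs to $\mathcal D$. Writing $\ell=-\log g$ and iterating,

$$k(u)\exp\{J[\ell(a+cu)-\ell(a)]\}\in\mathcal D,\qquad J=1,2,\dots \tag{18}$$

We may assume that the $c_n$ have a common sign. The function $\ell$ is locally Lipschitz and not monotone, so its derivative takes both signs. Given $s\ne0$, choose $a$ with $s/(c_n\ell'(a))>0$, and let $J_n=\lceil s/(c_n\ell'(a))\rceil$. With $c=c_n$ and $J=J_n$, the exponent in (18) tends to $su$ uniformly on the support of $k$. Hence $k(u)e^{su}\in\mathcal D$ for every real $s$.

Let $\mathcal C$ be the closure of the cone of finite non-negative combinations of translates of $\mu$, in the vague topology on Radon measures. By the bipolar theorem,

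$$\mathcal C=\Big\{H:\ \int k\,dH\ge0\ \text{ for all }k\in\mathcal D\Big\}.$$

Multiplication by $e^{su}$ is therefore a linear bijection of $\mathcal C$ onto itself. Also, $\mathcal C$ contains every locally finite measure $\mu*w$ with $w\ge0$.

*Step 2: the members of $\mathcal C$.* Call a measure $H$ *decreasing* if $H(A+d)\le H(A)$ for all bounded Borel $A$, and *increasing* if the reverse inequality always holds. A non-zero non-negative measure of either kind has infinite mass. We claim that every $H\in\mathcal C$ can be written

$$H=\mu*w+H_++H_-, \tag{19}$$

where $w\ge0$, $H_\pm\in\mathcal C$, $H_+$ is increasing and $H_-$ is decreasing.

The vague topology on non-negative Radon measures is metrizable, so $H=\lim\mu*w_n$ for finitely supported $w_n\ge0$. Fix a bounded interval $I_0$ with $\mu(I_0)>0$. For any bounded interval $I$,

$$w_n(I)\,\mu(I_0)\le(\mu*w_n)(I+I_0),$$

and the right side is bounded in $n$. Along a subsequence, then, $w_n\to w$ vaguely.

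If $w$ has no atom at $\pm\rho$, then $\mu*(w_n|_{[-\rho,\rho]})\to\mu*(w|_{[-\rho,\rho]})\le H$. These limits increase to $\mu*w$ as $\rho\to\infty$. A diagonal choice gives $\rho_n\to\infty$ with $\mu*(w_n|_{[-\rho_n,\rho_n]})\to\mu*w$.

The two remainders, $\mu*(w_n|_{(\rho_n,\infty)})$ and $\mu*(w_n|_{(-\infty,-\rho_n)})$, are dominated by $\mu*w_n$. Along a further subsequence they converge to limits $H_+,H_-\in\mathcal C$. On a fixed bounded set and for large $n$, the first involves only the left tail of $\mu$ and the second only the right tail. The tail inequalities, tested against non-negative functions in $C_c$, pass to the limit. This proves (19).

*Step 3: $\mu$ is extreme.* Suppose $\mu=H_1+H_2$ with $H_1,H_2\in\mathcal C$. Each $H_i$ is finite, so its monotone parts in (19) vanish and $H_i=\mu*w_i$. Thus $\mu=\mu*(w_1+w_2)$. The characteristic function of $w_1+w_2$ equals one near the origin, so $w_1+w_2$ is the unit mass at zero. Each $H_i$ is therefore a multiple of $\mu$.

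By Step 1, every tilt $H=e^{su}\mu(du)$ has the same property: its summands in $\mathcal C$ are multiples of $H$.

*Step 4: tilts are translates.* The measure $\mu$ is neither increasing nor decreasing. Each failure is witnessed by a strict inequality on a bounded set, so $H=e^{su}\mu(du)$ is also of neither kind when $|s|$ is small. In (19), $H_+$ and $H_-$ are multiples of $H$ and must vanish. Hence $H=\mu*w$ with $w\neq0$.

Take a point $t$ in the support of $w$ and a bounded open interval $I$ containing it. The measure $\mu*(w|_I)$ is a non-zero summand of $H$, and thus a multiple of $H$. So $H$ is finite, and

$$\frac{H}{H(\mathbb R)}=\mu*\frac{w|_I}{w(I)} .$$

Shrinking $I$ to $t$ shows that $H/H(\mathbb R)$ is a translate of $\mu$.

The cumulant generating function of $\mu$ is therefore finite near zero. Its second derivative, which is the variance of the tilted law, is constant there. Hence $\mu$ is normal. ∎

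It follows that every non-normal instrument with regular tails, binary instruments included, enlarges the largest error for some bounded confounding term once $|c|$ is small enough.

A single strength would not suffice in (ii). Let $V$ be logistic, let $c=1$, and let $Z$ have density proportional to $e^{-z^2/2}q(z)$, where $q$ is positive, continuous and of period one. This density has regular tails and satisfies (12) in place of $\phi$ for $t=0,\pm1$. These are the only values of $t$ that the logistic $\nu$ charges, so the argument for (13) applies and $\Lambda=1$.

---
[3] The use of extreme rays in a translation-invariant cone is modeled on Choquet and Deny (1960). The closing step, that an exponential family of tilts which is also a location family must be normal, is classical; see Ferguson (1962).

## 7 CONCLUSIONS

With a Gaussian treatment equation and additive confounding, the factor $1/(1-c^2)$ describes a rescaling of the dose axis. Adjustment for an instrument replaces the bias at each dose by an average of crude biases centered at a more extreme dose. The bias curve may become steeper, but its range cannot grow. Under our regularity conditions, the range is protected at all instrument strengths exactly when the instrument is normal and the reciprocal density of the treatment disturbance is exponentially convex.

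This is no reason to adjust for instruments. The doses to which the bias is moved are the common ones, where decisions are usually made. The result does give sensitivity analysis a rule. When $\Lambda=1$, a bound on the crude bias that is credible over all doses remains valid after adjustment, with no inflation. A bound that is credible only over typical doses need not remain valid. In the setting of Section 5, with a non-normal confounder, no fixed inflation factor suffices unless the outcome mechanism is restricted further.

We have not classified the non-normal instruments for which $\Lambda=1$ at one fixed strength, nor computed $\Lambda$ for non-normal instruments in general.
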